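\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Qs}{Q_{\mathrm{s}}}
\newcommand{\Qc}{Q_{\mathrm{c}}}
\newcommand{\Ic}{I_{\mathrm{c}}}
\newcommand{\Lc}{\Lambda_{\mathrm{c}}}
\newcommand{\Pe}{P_{\mathcal{E}}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Erc}{\mathsf{E}_{\mathrm{rc}}}
\newcommand{\Ecol}{\mathsf{E}_{\mathrm{col}}}
\newcommand{\EG}{\mathsf{E}_{\mathrm{G}}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}

\begin{center}
\textbf{\Large Finite-Length Limits and Exact Error Exponents of\\[2pt]
Identification based on Active Content Fingerprinting}
\end{center}
\begin{center}
Claude\\
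Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In active content fingerprinting, one encoder modifies each item of a database separately, within a distortion budget, so that the item can later be recognized from a noisy copy. Farhadzadeh, Willems and Voloshynovskiy found the largest identification rate at vanishing error probability.

For a memoryless source and channel on finite alphabets, we determine the largest number of items up to a factor polynomial in the content length $N$. The same factor serves for every error probability, every constraint on the law of the distortion, and every amount of encoder randomness. For a positive average or per-item budget, when each letter has a distortion-free reproduction, we deduce the exact error and correct-decoding exponents at all positive rates. We also obtain the largest rate at each fixed error probability, including its second-order term in the per-item case. Deterministic encoders reach exactly the minimum of the known capacity and the source entropy. For a white Gaussian source and noise under a mean-square budget, we find the exact error exponent and show that the capacity-achieving scaling encoder misses it at every positive rate below capacity.
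\end{abstract}

\section{Introduction}
An identification system has to decide which of $M$ enrolled items produced a noisy observation \cite{WKGL}. Passive systems take the items as they come. Active content fingerprinting (ACFP) \cite{VFKH} allows each item to be modified slightly before its release. Farhadzadeh, Willems and Voloshynovskiy \cite[Theorem~1]{FWV} showed, using a randomized modification, that the capacity under average distortion $\Delta$ is
\begin{equation}\label{eq:known}
C(\Delta)=\max_{P_{Y|X}:\,E[d(X,Y)]\le\Delta} I(Y;Z).
\end{equation}
Here $X$ is a content letter, $Y$ its modification and $Z$ the observation. Their later paper \cite{FWV2} compares the rates of several encoding strategies.

Finer results are available for passive systems. Dasarathy and Draper \cite{DD} gave an achievable error exponent for compressed databases, and Merhav \cite{Merhav} found the exact exponent of an ensemble of vector quantizers. Zhou, Tan, Yu and Motani \cite{ZTYM} proved an exponential strong converse and, for uncompressed databases, found the second-order rate. We know of no such results for ACFP, where a converse has to cover every block encoder.

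The goal of this paper is to replace \eqref{eq:known} by matching bounds at finite length. They imply \eqref{eq:known} for randomized encoders and show that it must be lowered to $\min\{C(\Delta),H(X)\}$ for deterministic ones. They also give the exact exponents, with no gap at low rates, and the behavior at fixed error probability. The underlying reason is that the database entries are independent and identically distributed whatever the encoder does, so that expurgation is impossible.

Several ideas come from earlier work. Gallager \cite{Gallager} proved that the random coding exponent is tight for a memoryless ensemble. Our converse extends this to every ensemble that an encoder can induce. It uses convexity in the codeword law, which Elkayam and Feder \cite{EF} exploit to optimize priors in channel coding. Our decoder is analyzed by the method of Yassaee, Aref and Gohari \cite{YAG}. Its metric, empirical mutual information corrected by the probability of a type, follows the discussion in \cite{Merhav}, where a min--max--min exponent also appears. Further precedents are noted with the theorems.

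Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:proof} proves them and treats the Gaussian source. Section~\ref{sec:concl} concludes.

\textbf{Notations:}
Logarithms are natural, $[u]^+=\max\{u,0\}$, and $\Phi$ is the standard normal distribution function. The norm $\|\cdot\|$ is the $\ell_1$ norm for distributions and the Euclidean norm for real sequences. A joint law $t$ has marginals $t_X,t_Y$. We write $I(s)$ for the mutual information of a joint law $s$, and $I(Q,V)$ for that of input $Q$ and channel $V$. The class of sequences of type $P$ is $\calT_P$.

We use the following estimates \cite[Ch.~2]{CK}. On $k$ letters there are at most $(N+1)^k$ types, and $(N+1)^{-k}e^{NH(P)}\le|\calT_P|\le e^{NH(P)}$. The same bounds hold for conditional type classes, with conditional entropy and with $k$ the number of letter pairs. Hence a type, or conditional type, at divergence $D$ from a memoryless law has probability between $(N+1)^{-k}e^{-ND}$ and $e^{-ND}$.

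\section{Model Description}\label{sec:model}
The alphabets $\calX,\calY,\calZ$ are finite. The contents $X^N(1),\dots,X^N(M)$ are independent with law $\Qs^N$. One encoder $e$ produces all database entries
\[
Y^N(w)=e\bigl(X^N(w),U(w)\bigr),\qquad w=1,\dots,M.
\]
The seeds $U(w)$ are uniform on $L$ values, and independent of each other and of the contents. Thus $L=1$ means a deterministic encoder. By $L=\infty$ we mean an arbitrary stochastic map from $\calX^N$ to $\calY^N$, applied independently to each item.

An independent uniform index $W$ is drawn, and $Y^N(W)$ passes through a memoryless channel $\Qc(z|y)$. From the output $Z^N$ and the database, the decoder forms $\widehat W$. The error probability $\Pe=\Pr\{\widehat W\ne W\}$ includes the randomness of the database. This is the model of \cite{FWV}, with the encoder randomness made explicit.

Let $T$ be the joint type of $(X^N(W),Y^N(W))$ and $S$ that of $(Y^N(W),Z^N)$. We call the law $\nu$ of $T$ the \emph{profile} of the encoder. For a finite distortion matrix $d\ge0$, put $d(t)=\sum_{x,y}t(x,y)d(x,y)$. Every constraint on the law of the distortion $d(T)$ is a constraint on the profile. Our two examples are the \emph{average} constraint $E[d(T)]\le\Delta$ of \cite{FWV} and the \emph{per-item} constraint $\Pr\{d(T)\le\Delta\}=1$.

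Under a given constraint, $\Pe^*$ is the infimum of $\Pe$ for given $N,M,L$. Likewise, $M^*(\epsilon)$ is the largest $M$ for which $\Pe\le\epsilon$ is possible for given $N,L$.

\subsection{Statement of Results}
Each content--seed pair whose content $x^N$ has type $P$ occurs with probability $q(P)=\Qs^N(x^N)/L$. We set $q=0$ if $L=\infty$. The profiles possible with $L$ seeds are the laws $\nu$ under which $T_X$ has the distribution dictated by the source and, if $L<\infty$, each $\nu(t)$ is an integer multiple of $q(t_X)$. Define
\begin{equation}\label{eq:F}
\Pi=\max\bigl\{\nu(T)e^{-NI(S)},\,q(T_X)\bigr\},\qquad
F_\nu(m)=E\left[\frac{m\Pi}{1+m\Pi}\right],\quad m\ge0 .
\end{equation}
The law of $S$ given $T$ is fixed by the channel, so $F_\nu$ depends on the encoder only through $\nu$ and $L$. It is a sum of polynomially many terms, and it increases continuously from $0$ to $1$.

\begin{theorem}\label{thm:main}
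Let $N,M\ge1$, $1\le L\le\infty$ and $K=3(N+1)^{|\calY|(|\calX|+|\calZ|+1)}$. Let $\nu$ be a profile possible with $L$ seeds. Every encoder with $L$ seeds and profile $\nu$ has, with every decoder,
\begin{equation}\label{eq:conv}
\Pe\ge F_\nu\bigl((M-1)/K\bigr).
\end{equation}
Some encoder with $L$ seeds and profile $\nu$ has, with maximum-likelihood decoding,
\begin{equation}\label{eq:ach}
\Pe\le F_\nu\bigl(K(M-1)\bigr).
\end{equation}
Consequently, under any feasible constraint on the profile and for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:size}
m^*/K\le M^*(\epsilon)\le Km^*+1,\qquad m^*=\sup_{\nu\ \mathrm{admissible}}F_\nu^{-1}(\epsilon).
\end{equation}
\end{theorem}

In the next two theorems we assume that $|\calX|\ge2$, that $\Qs$ is positive, that the rows of $\Qc$ are not all equal, that $\min_y d(x,y)=0$ for each $x$, and that $\Delta>0$. Under the average constraint the condition on $d$ is only a normalization, since subtracting the row minima shifts $\Delta$ by a constant.

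We take $L=\lceil e^{Nr}\rceil$ with $r\in[0,\infty]$, so that $r=0$ is the deterministic case. Write
\begin{gather*}
\calD(P,\Delta)=\{t:t_X=P,\ d(t)\le\Delta\},\qquad \Ic(t)=I(t_Y,\Qc),\\
C(P,\Delta)=\max_{t\in\calD(P,\Delta)}\Ic(t),\qquad
C_r(\Delta)=\min\{C(\Delta),H(\Qs)+r\},\\
h(P)=D(P\|\Qs)+H(P)+r=r-\sum_xP(x)\log\Qs(x),
\end{gather*}
where $t$ ranges over laws on $\calX\times\calY$, and $C(\Delta)=C(\Qs,\Delta)$. With $V$ ranging over channels from $\calY$ to $\calZ$, put
\begin{align*}
B(t,V)&=\min\{D(t_X\|\Qs)+I(t_Y,V),\ h(t_X)\},\\
\ee_\pm(t)&=\min_V\bigl\{D(t_X\|\Qs)+D(V\|\Qc|t_Y)+[\pm(B(t,V)-R)]^+\bigr\},\\
\Erc(R,Q)&=\min_V\bigl\{D(V\|\Qc|Q)+[I(Q,V)-R]^+\bigr\},\\
\Ecol(R)&=\min_P\bigl\{D(P\|\Qs)+[h(P)-R]^+\bigr\}.
\end{align*}
Here $\Erc$ is the usual constant-composition random coding exponent. The exponent $\Ecol$ accounts for another item having the same content and seed as the presented one.

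\begin{theorem}\label{thm:exp}
Let $R>0$ and $M=\lceil e^{NR}\rceil$. As $N\to\infty$, under the per-item constraint,
\begin{align}
-\tfrac1N\log\Pe^*&\to\inf_P\max_{t\in\calD(P,\Delta)}\ee_+(t),\label{eq:Epk}\\
-\tfrac1N\log(1-\Pe^*)&\to\min_{t:\,d(t)\le\Delta}\ee_-(t),\label{eq:Gpk}
\end{align}
and under the average constraint,
\begin{align}
-\tfrac1N\log\Pe^*&\to\min\Bigl\{\max_{t\in\calD(\Qs,\Delta)}\Erc(R,t_Y),\ \Ecol(R)\Bigr\},\label{eq:Eav}\\
-\tfrac1N\log(1-\Pe^*)&\to\min_{t}\ee_-(t).\label{eq:Gav}
\end{align}
\end{theorem}

To treat a fixed error probability, let $(X,Y,Z)\sim t(x,y)\Qc(z|y)$ and put
\[
\imath_t=\log\frac{\Qc(Z|Y)}{(t_Y\Qc)(Z)},\qquad \sigma^2(t)=E\bigl[\Var[\imath_t\mid Y]\bigr].
\]
Call $t\in\calD(\Qs,\Delta)$ optimal if $\Ic(t)=C(\Delta)$. Let $\sigma_-\le\sigma_+$ be the extreme values of $\sigma(t)$ over optimal $t$. Let $\lambda_-\le\lambda_+$ be the one-sided derivatives of the concave function $C$ at $\Delta$. Fix one optimal $t^*$, and let $(G_1,G_2,G_3)$ be a centered Gaussian vector with the covariance, under $t^*$, of
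\[
\bigl(E[\imath_{t^*}\mid X],\ E[d(X,Y)\mid X],\ -\log\Qs(X)\bigr).
\]
With an independent standard normal $\zeta$, define
\[
\Lc=G_1-\max_\pm\lambda_\pm G_2+\max_\pm\sigma_\pm\zeta,\qquad
\Lambda=\begin{cases}
\Lc,&C(\Delta)<H(\Qs)+r,\\
\min\{\Lc,G_3\},&C(\Delta)=H(\Qs)+r,\\
G_3,&C(\Delta)>H(\Qs)+r.
\end{cases}
\]
Since $\Lambda$ is a continuous function of a Gaussian vector, its support is an interval or a point. Hence it has a unique $\epsilon$-quantile $\ell_\epsilon$ for each $\epsilon\in(0,1)$.

\begin{theorem}\label{thm:fixed}
Fix $\epsilon\in(0,1)$.

(a) Under the per-item constraint,
\[
\log M^*(\epsilon)=NC_r(\Delta)+\ell_\epsilon\sqrt N+o(\sqrt N).
\]
If $C(\Delta)<H(\Qs)+r$, $\lambda_-=\lambda_+=\lambda$ and $\sigma_-=\sigma_+$, then
\[
\ell_\epsilon=\sqrt{\Var[\imath_{t^*}-\lambda d(X,Y)]}\;\Phi^{-1}(\epsilon).
\]

(b) Under the average constraint, $\frac1N\log M^*(\epsilon)\to C_r(\Delta_\epsilon)$, where $\Delta_\epsilon=\Delta/(1-\epsilon)$. Suppose in addition that $C(\Delta_\epsilon)$ is smaller than both $H(\Qs)+r$ and the Shannon capacity of $\Qc$, and that $\sigma_-$, evaluated at $\Delta_\epsilon$, is positive. Then
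\begin{equation}\label{eq:NlogN}
\log M^*(\epsilon)=NC(\Delta_\epsilon)-(\sigma_-+o(1))\sqrt{N\log N}.
\end{equation}
\end{theorem}

By (b) and the continuity of $C$, the capacity in the sense of \cite{FWV} is $C_r(\Delta)$. So \eqref{eq:known} is the capacity exactly when $r\ge C(\Delta)-H(\Qs)$, and this can fail for $r=0$. For example, take a Bernoulli$(p)$ source, Hamming distortion and a noiseless binary channel, with $p+\Delta\le1/2$. Then $C(\Delta)$ is the binary entropy of $p+\Delta$, whereas $C_0(\Delta)$ is that of $p$.

In (a), source and channel fluctuations add as in joint source--channel coding \cite{WIK}, and the switch between $\sigma_-$ and $\sigma_+$ resembles timid/bold coding \cite{WSA}. In (b), the encoder abandons a fraction of nearly $\epsilon$ of the items. This device and a $\sqrt{N\log N}$ term were found for long-term power constraints by Yang, Caire, Durisi and Polyanskiy \cite{YCDP}.

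\section{Proof}\label{sec:proof}
We prove the two halves of Theorem~\ref{thm:main} first and then evaluate them. For a joint type $s$ on $\calY\times\calZ$, let $a(s)=|\calT_s|/(|\calT_{s_Y}||\calT_{s_Z}|)$. The type estimates give
\begin{equation}\label{eq:a}
(N+1)^{-|\calY||\calZ|}e^{-NI(s)}\le a(s)\le(N+1)^{|\calY|}e^{-NI(s)}.
\end{equation}

\subsection{Converse Part}
For $\pi\in[0,1]$ define
\[
g(\pi)=E\left[\frac1{1+\mathrm{Bin}(M-1,\pi)}\right]=\frac1M\sum_{k=0}^{M-1}(1-\pi)^k .
\]
The function $\pi g(\pi)=(1-(1-\pi)^M)/M$ is concave. Chebyshev's sum inequality gives
\[
1-g(\pi)=\frac\pi M\sum_{k=0}^{M-1}(M-1-k)(1-\pi)^k\ge\frac{M-1}2\,\pi g(\pi),
\]
and therefore
\begin{equation}\label{eq:g}
g(\pi)\le\frac1{1+(M-1)\pi/2}.
\end{equation}

Let $T(w)$ be the joint type of $(X^N(w),Y^N(w))$. Reveal to the decoder all contents and seeds, together with $T$ and $S$. The likelihood $\Qc^N(z^N|y^N)$ is constant on a joint type class. Hence the posterior of $W$ is uniform on the list
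\[
\calL=\{w:T(w)=T,\ (Y^N(w),Z^N)\in\calT_S\},
\]
and $1-\Pe\le E[1/|\calL|]$. By symmetry take $W=1$. We condition on an event $\{T=t,S=s\}$ of positive probability and bound the expectation in two ways.

First, every item with the same content and seed as item $1$ is on the list. Thus
\begin{equation}\label{eq:first}
E\bigl[1/|\calL|\bigm|t,s\bigr]\le g(q(t_X)),
\end{equation}
which holds trivially when $L=\infty$.

Second, for $z^N\in\calT_{s_Z}$ put
\[
\pi(z^N)=\Pr\{T(1)=t,\ (Y^N(1),z^N)\in\calT_s\}.
\]
Each $y^N$ of type $t_Y=s_Y$ has joint type $s$ with exactly $|\calT_s|/|\calT_{s_Y}|$ sequences $z^N$. So, for every encoder of profile $\nu$, the arithmetic mean of $\pi$ over $\calT_{s_Z}$ is $\nu(t)a(s)$. The conditional law of $Z^N$ is proportional to $\pi$, again because the likelihood is constant on $\calT_s$. Given also $Z^N=z^N$, each other item is on the list independently with probability $\pi(z^N)$. By Jensen's inequality,
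\begin{equation}\label{eq:second}
E\bigl[1/|\calL|\bigm|t,s\bigr]=\frac{\sum_{z^N}\pi(z^N)g(\pi(z^N))}{\sum_{z^N}\pi(z^N)}\le g\bigl(\nu(t)a(s)\bigr).
\end{equation}
Take the smaller of \eqref{eq:first} and \eqref{eq:second}, and apply \eqref{eq:g} and \eqref{eq:a}. This gives $1-\Pe\le E[1/(1+(M-1)\Pi/K)]$, which is \eqref{eq:conv}.

\subsection{Achievability}
Define a stochastic map by
\[
P_\nu(y^N|x^N)=\frac{\nu(t)}{\Qs^N(x^N)\,|\calT_t|}\qquad\text{for }(x^N,y^N)\in\calT_t .
\]
It has profile $\nu$, and its output is uniform on $\calT_{t_Y}$ given the joint type $t$. If $L=\infty$, this is our encoder.

If $L<\infty$, we draw $e$ at random. Independently for each source type $P$, label the points of $\Omega_P=\calT_P\times\{1,\dots,L\}$ by joint types $t$ with $t_X=P$. Choose the labeling uniformly among those that use each $t$ exactly $n_t=\nu(t)/q(P)$ times. Then, independently for each point $b=(x^N,u)$ with label $t$, draw $e(b)$ uniformly from $\{y^N:(x^N,y^N)\in\calT_t\}$.

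Every realization of $e$ has profile exactly $\nu$, and $e(b)$ has law $P_\nu(\cdot|x^N)$. Given the label of $b$, another point of the same $\Omega_P$ has label $t$ with probability at most $n_t/(|\Omega_P|-1)\le2n_t/|\Omega_P|$. Hence, for every $b'=(\tilde x^N,\tilde u)\ne b$,
\begin{equation}\label{eq:pair}
\Pr\{e(b')=y^N\mid e(b)\}\le2P_\nu(y^N|\tilde x^N).
\end{equation}

Let $S(w)$ be the joint type of $(Y^N(w),Z^N)$. Consider the decoder that outputs $w$ with probability proportional to
\[
\omega_w=e^{NI(S(w))}/\nu(T(w)).
\]
This decoder looks at the contents. However, even given the contents, the posterior of $W$ is proportional to $\Qc^N(Z^N|Y^N(w))$. Maximum-likelihood decoding from the database is therefore at least as good.

Take $W=1$, and condition on the content, seed and entry of item $1$ and on $Z^N$. An independent item encoded by $P_\nu$ has expected weight at most
\[
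\sum_{t:\,\nu(t)>0}\nu(t)\sum_{s:\,s_Y=t_Y}a(s)\frac{e^{NI(s)}}{\nu(t)}\le\frac K3,
\]
by \eqref{eq:a}. An item $w\ne1$ repeats the content and seed of item $1$ with probability $q(T_X)$, and then $\omega_w=\omega_1$. To all other content--seed pairs we apply \eqref{eq:pair}, which is allowed because $Z^N$ depends on $e$ only through $Y^N(1)$. The conditional mean of $\omega_w/\omega_1$ is thus at most
\[
q(T_X)+\frac{2K}{3\omega_1}\le K\Pi .
\]
By Jensen's inequality, the probability of correct decoding, averaged over $e$, is
\[
E\left[\frac1{1+\sum_{w\ne1}\omega_w/\omega_1}\right]\ge E\left[\frac1{1+K(M-1)\Pi}\right].
\]
Some realization of $e$ therefore satisfies \eqref{eq:ach}.

Finally, \eqref{eq:ach} shows that $M=\lfloor F_\nu^{-1}(\epsilon)/K\rfloor+1$ items can be identified with $\Pe\le\epsilon$. Conversely, \eqref{eq:conv} forces $M-1\le KF_\nu^{-1}(\epsilon)$. This proves \eqref{eq:size} and Theorem~\ref{thm:main}. \qed

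\subsection{Error Exponents}\label{sec:exp}
A \emph{rule} assigns to each source type $P$ one joint type $t(P)$ with first marginal $P$. The resulting profile is possible for every $L$. We need two constructions.

\emph{Rounding.} Given a joint law $t$ and a type $P$, multiply row $x$ of $t$ by $\min\{1,P(x)/t_X(x)\}$ and round the entries down to multiples of $1/N$. Then fill each row up to $P(x)$ at a letter of zero distortion. The result is a joint type $t'$ with
\[
t'_X=P,\qquad d(t')\le d(t),\qquad\|t'-t\|\le\|P-t_X\|+2|\calX||\calY|/N .
\]
If $\|P-t_X\|=O(1/N)$, then $\Ic$ changes by $O(N^{-1}\log N)$.

\emph{Fixed-composition rule.} Let $t_X=\Qs$ and $\delta_N=N^{-1/2}(\log N)^{1/4}$. Let $t^0$ be a law of zero distortion with $t^0_X=\Qs$. Round $(1-\delta_N)t+\delta_Nt^0$ to a source type within $O(1/N)$ of $\Qs$. In a pair of sequences of the resulting joint type, change as few content letters as possible to obtain content type $P$. Call the new joint type $t(P)$. All $t(P)$ have the same second marginal $Q_N$, and $Q_N\to t_Y$. Moreover,
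\begin{equation}\label{eq:fixedcomp}
\begin{aligned}
I(Q_N,\Qc)&\ge\Ic(t)-O(\delta_N),\\
d(t(P))&\le(1-\delta_N)d(t)+O(\|P-\Qs\|+1/N),
\end{aligned}
\end{equation}
where the first line uses the concavity of $\Ic$. Note also that $E\|T_X-\Qs\|=O(N^{-1/2})$ and that each source type has probability $O(N^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $p_+(\nu)$ be the infimum of $\Pe$ at profile $\nu$, and let $p_-(\nu)=1-p_+(\nu)$. Put $\alpha(t)=-\frac1N\log\nu(t)$, so that $\alpha(t)\ge D(t_X\|\Qs)$. In \eqref{eq:F}, $u/(1+u)$ is within a factor $2$ of $\min\{1,u\}$, and $1/(1+u)$ is within a factor $2$ of $\min\{1,1/u\}$. Theorem~\ref{thm:main} and the type estimates therefore give, uniformly in $\nu$,
\begin{multline*}
-\tfrac1N\log p_\pm(\nu)=\min_{t:\,\nu(t)>0}\min_V\Bigl\{\alpha(t)+D(V\|\Qc|t_Y)\\
+\bigl[\pm\bigl(\min\{\alpha(t)+I(t_Y,V),h(t_X)\}-R\bigr)\bigr]^+\Bigr\}+o(1).
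\end{multline*}
Only channels $V$ that vanish wherever $\Qc$ does matter. On this compact set, the divergence and the mutual information are uniformly continuous in $(t_Y,V)$. This lets us replace conditional types by channels, and shows that $\ee_\pm$ is continuous.

For either sign, the expression in braces is nondecreasing and $2$-Lipschitz in $\alpha(t)$. Hence
\begin{equation}\label{eq:sandwich}
\min_{t:\,\nu(t)>0}\ee_\pm(t)-o(1)\le-\tfrac1N\log p_\pm(\nu)\le\ee_\pm(t_N)+o(1)
\end{equation}
whenever $\alpha(t_N)\le D(t_{N,X}\|\Qs)+o(1)$. The most probable joint type with any given first marginal meets this condition.

For \eqref{eq:Epk}, fix $P$, choose types $P_N\to P$, and let $t_N$ be the most probable joint type with first marginal $P_N$. Its limit points lie in $\calD(P,\Delta)$, so the right side of \eqref{eq:sandwich} gives the converse. For achievability, assign to each type $P$ the rounding of a maximizer of $\ee_+$ on $\calD(P,\Delta)$, and use the left side.

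For \eqref{eq:Gpk} and \eqref{eq:Gav}, the left side of \eqref{eq:sandwich} gives the converse. For achievability, take a minimizer $t$ and types $P_N\to t_X$. Assign to $P_N$ the rounding of $t$, and to every other type a joint type of zero distortion. This rule meets the per-item constraint if $d(t)\le\Delta$, and its average distortion tends to zero in any case. Now use the right side.

For the converse in \eqref{eq:Eav}, the choice $V=\Qc$ gives $\ee_+(t)\le D(t_X\|\Qs)+[h(t_X)-R]^+$. So the exponent is at most $\Ecol(R)$. Next, Markov's inequality gives $\Pr\{d(T)\le\Delta+1/N\}\ge1/(N\Delta+1)$. Thus some $t_N$ with $d(t_N)\le\Delta+1/N$ has $\alpha(t_N)=o(1)$, and hence $t_{N,X}\to\Qs$. Its limit points $t$ lie in $\calD(\Qs,\Delta)$, where $\ee_+(t)\le\Erc(R,t_Y)$.

For achievability in \eqref{eq:Eav}, use the fixed-composition rule built on a maximizer of $\Erc(R,t_Y)$. By \eqref{eq:fixedcomp}, it meets the average constraint for large $N$. For every $P$ we have $\ee_+(t(P))\ge\min\{\Erc(R,Q_N),\Ecol(R)\}$, and \eqref{eq:sandwich} completes the proof.
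\end{proof}

\subsection{Fixed Error Probability}
We prove Theorem~\ref{thm:fixed} after two preparations.

\emph{Reduction to independent sums.} Put
\[
\Sigma=\sum_{n=1}^N\log\frac{\Qc(Z_n|Y_n(W))}{(T_Y\Qc)(Z_n)},\qquad J=\min\{\Sigma,Nh(T_X)\}.
\]
If $V$ is the conditional type belonging to $S$, then
\[
NI(S)-\Sigma=ND(V\|\Qc|T_Y)-ND(S_Z\|T_Y\Qc),
\]
which lies between $0$ and $ND(V\|\Qc|T_Y)$. By counting types, each of $ND(V\|\Qc|T_Y)$ and $-\log\nu(T)$ is $O(\log N)$ outside an event of probability $1/N$. Outside these two events, $-\log\Pi=J+O(\log N)$. Theorem~\ref{thm:main} now gives a constant $c$ such that, for all $N,M\ge2$ and all profiles,
\begin{equation}\label{eq:spectrum}
\Pr\{J\le\log M-c\log N\}-\frac3N\le p_+(\nu)\le\Pr\{J\le\log M+c\log N\}+\frac3N .
\end{equation}

Given $T=t$, the variable $\Sigma$ is distributed as a sum of $N$ independent terms, with total mean $N\Ic(t)$ and total variance $N\sigma^2(t)$. Since $\log\Qc(Z|Y)\le\imath_t\le-\log t_Y(Y)$, the function $\sigma$ is continuous, and the third absolute central moments sum to $O(N)$ uniformly in $t$. So if $t_N\to t$, then given $T=t_N$,
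\begin{equation}\label{eq:clt}
(\Sigma-N\Ic(t_N))/\sqrt N\ \to\ \sigma(t)\zeta\quad\text{in distribution}.
\end{equation}
If $\sigma(t)>0$, the Berry--Esseen theorem bounds the error of the normal approximation with variance $\sigma^2(t_N)$ by $O(N^{-1/2})$.

\emph{Dependence on the source type.} The function $C(P,\Delta)$ is jointly concave, because $\Ic$ is concave and the constraints are linear. The point $(\Qs,\Delta)$ lies in the relative interior of its domain. There $C$ is locally Lipschitz, and each directional derivative is a minimum over supergradients \cite[Theorems 10.4 and 23.4]{Rock}. A supergradient $(j,\lambda)$ satisfies $\lambda\ge0$ and
\begin{equation}\label{eq:super}
\Ic(t)\le C(\Delta)+\langle j,t_X-\Qs\rangle+\lambda(d(t)-\Delta)\quad\text{for all }t .
\end{equation}
Equality must hold at $t^*$. Differentiating within the support of $t^*$ shows that
\begin{equation}\label{eq:kkt}
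E[\imath_{t^*}-\lambda d(X,Y)\mid X,Y]=j(X)+\text{const}\quad\text{almost surely}.
\end{equation}
Thus $j(x)=E[\imath_{t^*}-\lambda d(X,Y)\mid X=x]$ up to a constant. The values of $\lambda$ that occur form the interval $[\lambda_-,\lambda_+]$.

For a vector $\xi$ on $\calX$ with zero sum, let $G_1(\xi),G_2(\xi),G_3(\xi)$ be its inner products with the three functions of $X$ used to define $(G_1,G_2,G_3)$. Put $C'(\xi)=G_1(\xi)-\max_\pm\lambda_\pm G_2(\xi)$. We have shown that
\begin{equation}\label{eq:deriv}
C(\Qs+\theta\xi',\Delta)=C(\Delta)+\theta C'(\xi)+o(\theta)\qquad\text{as }\theta\downarrow0,\ \xi'\to\xi .
\end{equation}

\begin{proof}[Proof of (a)]
Fix $\ell\in\mathbb R$. Let $f_N(P)$ be the minimum of $\Pr\{J\le NC_r(\Delta)+\ell\sqrt N\mid T=t\}$ over joint types $t\in\calD(P,\Delta)$. The minimum of the unconditional probability over admissible profiles is $E[f_N(T_X)]$, and a rule attains it. Define $\Lc(\xi)$ and $\Lambda(\xi)$ by replacing $G_i$ with $G_i(\xi)$, so that only $\zeta$ is random. We claim that $\sqrt N(P_N-\Qs)\to\xi$ implies
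\begin{equation}\label{eq:claim}
\Pr\{\Lambda(\xi)<\ell\}\le\liminf f_N(P_N)\le\limsup f_N(P_N)\le\Pr\{\Lambda(\xi)\le\ell\}.
\end{equation}

The deterministic quantity $\sqrt N(h(P_N)-C_r(\Delta))$ tends to $G_3(\xi)$ if $H(\Qs)+r=C_r(\Delta)$, and to $+\infty$ otherwise. If $C(\Delta)>C_r(\Delta)$, the rounding of $t^*$ makes $(\Sigma-NC_r(\Delta))/\sqrt N$ tend to $+\infty$ in probability, and \eqref{eq:claim} follows. If $C(\Delta)=C_r(\Delta)$, it suffices to prove \eqref{eq:claim} with $\Sigma$ and $\Lc$ in place of $J$ and $\Lambda$.

For the lower bound, take any joint types $t_N\in\calD(P_N,\Delta)$ and any subsequence along which $t_N\to t$. Then $t\in\calD(\Qs,\Delta)$. If $t$ is not optimal, the probability tends to $1$. If $t$ is optimal, then \eqref{eq:deriv} gives $N\Ic(t_N)\le NC(\Delta)+\sqrt NC'(\xi)+o(\sqrt N)$. By \eqref{eq:clt}, the lower limit is at least
\[
\Pr\{C'(\xi)+\sigma(t)\zeta<\ell\}\ge\Pr\{\Lc(\xi)<\ell\}.
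\]

For the upper bound, choose an optimal $t$ with $\sigma(t)=\sigma_+$ if $\ell\ge C'(\xi)$, and with $\sigma(t)=\sigma_-$ otherwise. Let $t'_N$ attain $C(\Qs+N^{1/4}(P_N-\Qs),\Delta)$. The mixture $(1-N^{-1/4})t+N^{-1/4}t'_N$ lies in $\calD(P_N,\Delta)$, and its rounding $t_N$ tends to $t$. Concavity and \eqref{eq:deriv} give
\[
N\Ic(t_N)\ge NC(\Delta)+\sqrt NC'(\xi)-o(\sqrt N).
\]
By \eqref{eq:clt}, the upper limit is at most $\Pr\{C'(\xi)+\sigma(t)\zeta\le\ell\}=\Pr\{\Lc(\xi)\le\ell\}$. This proves \eqref{eq:claim}.

The vector $\sqrt N(T_X-\Qs)$ converges in law to a Gaussian vector $\xi$ for which $(G_i(\xi))_i$ has the law of $(G_i)_i$. Skorokhod's representation, Fatou's lemma and \eqref{eq:claim} place all limit points of $E[f_N(T_X)]$ between $\Pr\{\Lambda<\ell\}$ and $\Pr\{\Lambda\le\ell\}$. They are thus below $\epsilon$ for $\ell<\ell_\epsilon$ and above $\epsilon$ for $\ell>\ell_\epsilon$. Now \eqref{eq:spectrum} gives the expansion.

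In the special case, $\Lambda$ is centered normal with variance $\Var[j(X)]+\sigma^2(t^*)$. By \eqref{eq:kkt} and the law of total variance, this equals $\Var[\imath_{t^*}-\lambda d(X,Y)]$.
\end{proof}

\begin{proof}[Proof of (b)]
Here optimal laws, $\sigma_-$ and \eqref{eq:super} all refer to the level $\Delta_\epsilon$. Write $C=C(\Delta_\epsilon)$ and $\gamma_N=\sqrt{(\log N)/N}$.

\emph{Converse.} Let $R>C_r(\Delta_\epsilon)$, and choose $\Delta'>\Delta_\epsilon$ with $R>C_r(\Delta')$. On the event $d(T)\le\Delta'$ we have $\Ic(T)\le C(T_X,\Delta')$, and $T_X\to\Qs$ in probability. For $M\ge e^{NR}$, \eqref{eq:spectrum} and the inequalities of Chebyshev and Markov give
\[
1-\Pe\le\Pr\{d(T)>\Delta'\}+o(1)\le\Delta/\Delta'+o(1)<1-\epsilon
\]
for large $N$. This is the first-order converse.

Now make the additional assumptions, and fix a supergradient $(j,\lambda)$. Since $C$ is below the Shannon capacity, $\lambda>0$. Put $u(t)=d(t)+|\langle j,t_X-\Qs\rangle|/\lambda$. Then
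\[
\Ic(t)\le C+\lambda(u(t)-\Delta_\epsilon),\qquad E[u(T)]\le\Delta+O(N^{-1/2}).
\]
Take $a,b>0$ with $a+\lambda b<\sigma_-$, and let $\beta_N(t)=\Pr\{\Sigma>N(C-a\gamma_N)\mid T=t\}$. We claim that, for large $N$ and all joint types with $\|t_X-\Qs\|\le N^{-1/4}$,
\begin{equation}\label{eq:line}
\beta_N(t)\le\frac{u(t)}{\Delta_\epsilon+b\gamma_N}+N^{-1/2}.
\end{equation}

Suppose that this fails along a subsequence $t_N\to t$. Then $v_N=\Delta_\epsilon+b\gamma_N-u(t_N)$ is positive, and $1-\beta_N(t_N)<v_N/\Delta_\epsilon$. In particular $t\in\calD(\Qs,\Delta_\epsilon)$. If $\Ic(t)<C$, Chebyshev's inequality gives $\beta_N(t_N)=O(1/N)$, and \eqref{eq:line} would hold. So $t$ is optimal, which implies $\sigma(t)\ge\sigma_-$ and, as $\lambda>0$, also $v_N\to0$. By Berry--Esseen,
\[
\frac{v_N}{\Delta_\epsilon}>1-\beta_N(t_N)\ge\Phi\left(\frac{\sqrt N\,(\lambda v_N-(a+\lambda b)\gamma_N)}{\sigma(t_N)}\right)-O(N^{-1/2}).
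\]
The left side tends to zero, so the argument of $\Phi$ is eventually negative and $v_N=O(\gamma_N)$. But the argument is at least $-\theta\sqrt{\log N}$ for some fixed $\theta\in(0,1)$. The right side is then at least $N^{-\theta^2/2-o(1)}$, which is not $O(\gamma_N)$. This contradiction proves \eqref{eq:line}.

The excluded source types have probability $o(1/N)$. Averaging \eqref{eq:line} therefore gives
\[
E[\beta_N(T)]\le\frac{\Delta}{\Delta_\epsilon+b\gamma_N}+O(N^{-1/2})<1-\epsilon-\frac3N
\]
for large $N$. By \eqref{eq:spectrum}, $\log M^*(\epsilon)\le N(C-a\gamma_N)+c\log N$, and $a$ can be any number in $(0,\sigma_-)$.

\emph{Achievability.} Choose a set of source types whose probability lies in $[1-\epsilon+\eta_N,1-\epsilon+2\eta_N]$, where $\eta_N=N^{-1/2}(\log N)^{1/8}$. This is possible because each type has probability $O(N^{-1/2})$. On this set use the fixed-composition rule built on an optimal $t$ with $\sigma(t)=\sigma_-$. Elsewhere use zero distortion. By \eqref{eq:fixedcomp}, the average distortion is at most
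\[
(1-\epsilon+2\eta_N)(1-\delta_N)\Delta_\epsilon+O(N^{-1/2})\le\Delta
\]
for large $N$. Let $M=\lceil e^{NR}\rceil$ with $0<R<C_r(\Delta_\epsilon)$. Then \eqref{eq:spectrum} and Chebyshev's inequality give $p_+(\nu)\le\epsilon-\eta_N+O(1/N)<\epsilon$.

Under the additional assumptions, let $M=\lceil e^{N(C-a\gamma_N)}\rceil$ with $a>\sigma_-$. The term $Nh(T_X)$ of $J$ still contributes $O(1/N)$. Since $\delta_N=o(\gamma_N)$, Berry--Esseen gives
\[
p_+(\nu)\le\epsilon-\eta_N+\Phi(-\sqrt{\log N})+O(N^{-1/2})<\epsilon
\]
for large $N$. This proves \eqref{eq:NlogN}.
\end{proof}

\subsection{Gaussian Source}
Now let the content letters be independent $\mathcal N(0,V_X)$ variables, and let the channel add white Gaussian noise, normalized to unit variance. The constraint is $E\|X^N-Y^N\|^2\le N\Delta$, and $V_X,\Delta>0$. Put $\rho=\sqrt{V_X}+\sqrt\Delta$. By \cite[Theorem~2]{FWV}, the capacity is $\frac12\log(1+\rho^2)$, and the scaling encoder $Y^N=\rho X^N/\sqrt{V_X}$ attains it. With $\kappa(b)=\frac12(b-1-\log b)$, define
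\begin{equation}\label{eq:EG}
\EG(R,\rho)=\min_{a\in\mathbb R,\,b>0}\left\{\frac{(a-\rho)^2}2+\kappa(b)+\left[\frac12\log\Bigl(1+\frac{([a]^+)^2}b\Bigr)-R\right]^+\right\}.
\end{equation}
This is the exponent of the spherical ensemble studied by Shannon \cite{Shannon}. The substitution $a=\rho+v$ shows that it is continuous and nondecreasing in $\rho\ge0$. The minimum is attained with $a\ge0$.

\begin{theorem}\label{thm:gauss}
(a) For all $N$ and $M$, every encoder, randomized or not, can be replaced by a deterministic radial encoder $e(x^N)=\psi(\|x^N\|)\,x^N/\|x^N\|$, with $\psi\ge0$ nondecreasing, without increasing the error probability or the mean-square distortion.

(b) If $M=\lceil e^{NR}\rceil$ with $R>0$, then $-\frac1N\log\Pe^*\to\EG(R,\rho)$.

(c) For $0<R<\frac12\log(1+\rho^2)$, the error exponent of the scaling encoder is strictly smaller than $\EG(R,\rho)$.
\end{theorem}

\begin{proof}
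(a) Let $\mu$ be the law of an entry and $\varphi$ the noise density. Under maximum-likelihood decoding,
\begin{align*}
M(1-\Pe)&=\int E\bigl[\max_w\varphi(z^N-Y^N(w))\bigr]\,dz^N\\
&=\int\!\!\int_0^\infty\Bigl(1-\bigl(1-\mu\{y^N:\varphi(z^N-y^N)>\tau\}\bigr)^M\Bigr)\,d\tau\,dz^N .
\end{align*}
This is concave in $\mu$ and invariant under orthogonal maps, so the orthogonal average of $\mu$ is at least as good as $\mu$. That average is the output law of the radial encoder whose $\psi$ is the nondecreasing map carrying the law of $\|X^N\|$ to that of $\|Y^N\|$. The monotone coupling minimizes mean-square distance on the line. Hence
\[
E\bigl(\psi(\|X^N\|)-\|X^N\|\bigr)^2\le E\bigl(\|Y^N\|-\|X^N\|\bigr)^2\le E\|Y^N-X^N\|^2 .
\]

(b) By (a), we may assume that each entry has a uniform direction independent of its \emph{radius} $\|Y^N\|/\sqrt N$. Let $\sqrt NA$ be the component of $Z^N$ along the presented entry, and let $NB$ be the squared norm of the rest. Then $A$ minus the radius is $\mathcal N(0,1/N)$, and $NB$ is an independent $\chi^2_{N-1}$ variable. For radii tending to $\rho'$, the pair $(A,B)$ obeys a large deviation principle with rate $\frac12(a-\rho')^2+\kappa(b)$. We also use the spherical cap estimates (see \cite{Shannon}). A uniform direction has cosine at least $c\in[0,1)$ with a given vector with probability at most $(1-c^2)^{(N-1)/2}$. For fixed $c$, this probability is $(1-c^2)^{N/2}e^{o(N)}$.

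Suppose that intervals shrinking to a point $\rho'$ contain the radius with probability at least $e^{-N\alpha-o(N)}$. We claim that
\begin{equation}\label{eq:window}
\limsup-\tfrac1N\log\Pe\le2\alpha+\EG(R,\rho').
\end{equation}
If $\rho'=0$, two entries with such radii are at distance $o(\sqrt N)$. They are confused with probability $e^{-o(N)}$, which gives \eqref{eq:window}.

If $\rho'>0$, fix $a\ge0$, $b>0$ and $c$ with $a/\sqrt{a^2+b}<c<1$. Consider the event that the presented radius is in the interval and $(A,B)$ is in a sufficiently small fixed neighborhood of $(a,b)$. Its exponent is at most $\alpha+\frac12(a-\rho')^2+\kappa(b)$. On this event and for large $N$, any other entry with radius in the interval and cosine at least $c$ with $Z^N$ is strictly closer to $Z^N$. Among $M-1$ independent trials of probability $p$, at least one succeeds with probability at least $\frac12\min\{1,(M-1)p\}$. The existence of such an entry therefore costs a further exponent of at most $[\alpha-\frac12\log(1-c^2)-R]^+$. Letting $c\downarrow a/\sqrt{a^2+b}$ and minimizing proves \eqref{eq:window}.

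By Minkowski's inequality, $E\|Y^N\|^2\le N\rho^2$. For $\rho_1>\rho$, one of $N$ equal subintervals of $[0,\rho_1]$ thus contains the radius with probability at least $(1-\rho^2/\rho_1^2)/N$. Every subsequence has a further subsequence along which these intervals shrink to a point. Apply \eqref{eq:window} with $\alpha=0$ and let $\rho_1\downarrow\rho$ to obtain the converse.

For achievability, take $\psi\equiv\sqrt N\rho'$ with $\sqrt{V_X}<\rho'<\rho$. The distortion tends to $(\rho'-\sqrt{V_X})^2<\Delta$. The union bound gives
\[
\Pe\le E\Bigl[\min\bigl\{1,\ M\bigl(1+([A]^+)^2/B\bigr)^{-(N-1)/2}\bigr\}\Bigr].
\]
By Varadhan's lemma, the right side has exponent $\EG(R,\rho')$. Let $\rho'\uparrow\rho$.

(c) We first show that a minimizer $(a,b)$ in \eqref{eq:EG} has $a<\rho$. A value $a>\rho$ is worse than $a=\rho$. If $a=\rho$ and the bracket is positive, a small decrease of $a$ lowers the objective. If $a=\rho$ and the bracket is zero, then $b>1$ because $R$ is below capacity. In that case $(\theta a,\theta^2b)$ is better for $\theta$ slightly below $1$.

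Under scaling, $\|Y^N\|^2/\rho^2$ is $\chi^2_N$. So \eqref{eq:window} applies with $\rho'=\theta\rho$ and $\alpha=\kappa(\theta^2)$. Keeping the same $(a,b)$ bounds the exponent by
\[
\EG(R,\rho)-\rho(\rho-a)(1-\theta)+O\bigl((1-\theta)^2\bigr).
\]
This is smaller than $\EG(R,\rho)$ for $\theta$ slightly below $1$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For memoryless models on finite alphabets, the law of the joint type of content and modification, together with the number of seeds, determines the largest ACFP database up to a polynomial factor. The capacity, both exponents and the fixed-error expansions all follow from this fact. In the Gaussian case, normalizing the contents approaches the optimal exponent, while scaling them does not attain it.

The converses rely on one encoder being applied to each item separately. If the encoder could also use the item index, the problem would contain ordinary channel coding as the case of large $\Delta$. We make no claim about that model.

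\end{document}
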